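\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the limit law of the least squares volatility
change point estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion with diffusion coefficient $\sqrt{\theta}\sigma(x)$ is
sampled at high frequency on $[0,T]$, and $\theta$ jumps once, at an
unknown time. De Gregorio and Iacus showed that, for small jumps, the
rescaled least squares estimator of this time converges in law to the
maximizer of a two-sided Brownian motion with triangular drift. We give a
short proof which needs no expansion of the least squares criterion. The
estimator is the exact maximizer of a random walk with triangular drift
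plus a linear term, and the slope of that term tends to zero. The rates of
convergence and the asymptotic normality of the two estimated volatilities
come from the same argument. We also bound the error of the Euler scheme,
which the original proof neglects, and we allow the drift to be unknown.
\end{abstract}

\noindent\textbf{Key words:} change point, diffusion process, high
frequency data, least squares, random walk.

\section{Introduction}
When the volatility of an observed process changes abruptly, one wants an
estimate of the date of the change and a confidence interval for it. The
interval is usually based on the law of the maximizer of
$\mathcal W(v)-|v|/2$, where $\mathcal W$ is a two-sided Brownian motion.

For independent data, Hinkley (1970) related change point estimators to
maximizers of random walks. For the Brownian limit under small changes see
Yao (1987), Antoch {\it et al.} (1995) and Cs\"org\H{o} and Horv\'ath
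(1997). Bai (1994, 1997) obtained it for least squares in time series and
regression, and De Gregorio and Iacus (2008) carried the method of Bai
(1994) over to the volatility of a diffusion. Iacus and Yoshida (2012),
Kaul {\it et al.} (2020) and Tonaki {\it et al.} (2021) treat more general
models with plug-in estimators, for which the parameters of the two
regimes are estimated in a separate first stage.

This paper gives a simpler proof of the main result of De Gregorio and
Iacus (2008), their Theorem 3.3, together with their Theorems 3.1, 3.2 and
3.4. Their proof eliminates the two volatility levels from the sum of
squares. What remains is the square of a weighted cumulative sum, which has
to be decomposed, and its remainders estimated, once for the rate and again
for the limit law. We hold the two levels fixed at their fitted values
instead. The sum of squares is then linear in the partial sums of the data,
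and the errors in the levels enter through a single number
$\varepsilon_n$. Comparing the fit with the true parameters shows that
$\varepsilon_n\to0$. The rate and the limit law are then both read off one
identity, \eqref{key}, which holds for every candidate change point and has
no remainder. In the setting of the original proof, the probabilistic tools
are Doob's inequality and Donsker's theorem.

The ingredients are known, and only their combination is claimed here. The
comparison with the true parameters is the usual basic inequality of least
squares, applied to break dates by Bai and Perron (1998). Criteria with
fixed estimated levels are those of the plug-in papers above, which are the
closest to our approach. In particular, \eqref{levels} below is condition
[C] of Iacus and Yoshida (2012). The least squares estimator is its own
plug-in estimator, so here no first stage is needed. The last step of the
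main proof is the standard proof of the argmax theorem; see Kim and Pollard
(1990) and van der Vaart and Wellner (1996).

Section \ref{sec:model} defines the model and the estimators, and Section
\ref{sec:asy} states the results. Section \ref{sec:drift} deals with an
unknown drift. The Appendix gives the proofs.

\section{The least squares estimator}\label{sec:model}
Let $I$ be an open interval, and let $b:I\to\mathbb R$ and
$\sigma:I\to(0,\infty)$ be continuously differentiable. Consider
\begin{equation}\label{sde}
\de X_t=b(X_t)\de t+\sqrt{\theta(t)}\,\sigma(X_t)\de W_t,
\qquad X_0=x_0\in I,\quad 0\le t\le T,
\end{equation}
where $W$ is a standard Brownian motion, $\theta(t)=\theta_1$ for
$t\le t^*$ and $\theta(t)=\theta_2$ for $t>t^*$. The levels
$\theta_1\neq\theta_2$ may depend on $n$ and lie in a compact set
$\Theta\subset(0,\infty)$. We write $\vartheta_n=\theta_2-\theta_1$ and
assume throughout:
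\begin{itemize}
\item[A1.] For each constant $\theta\in\Theta$ and each initial point, the
solution does not leave $I$ in finite time.
\end{itemize}
De Gregorio and Iacus (2008) impose the usual scale function test for this
purpose; the test is to be read with the full coefficient $\theta\sigma^2$.

The horizon $T$ is fixed. The data are $X_i=X_{t_i}$, $0\le i\le n$, with
$t_i=i\Delta_n$ and $\Delta_n=T/n$. Fix $\tau_0\in(0,1)$, let $k_0$ be the
integer part of $n\tau_0$, and suppose that $t_{k_0}\le t^*<t_{k_0+1}$.
This covers both $t^*=t_{k_0}$ and $t^*=\tau_0T$. Put
$$
Z_i=\frac{X_i-X_{i-1}-b(X_{i-1})\Delta_n}{\sqrt{\Delta_n}\,\sigma(X_{i-1})},
\qquad S_k=\sum_{i=1}^kZ_i^2 .
$$
The least squares estimator $(\hat k_0,\hat\theta_1,\hat\theta_2)$ is any
measurable minimizer of
\begin{equation}\label{ls}
L(k,\alpha,\beta)=\sum_{i=1}^k(Z_i^2-\alpha)^2+\sum_{i=k+1}^n(Z_i^2-\beta)^2
\end{equation}
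over $1\le k\le n-1$ and $\alpha,\beta\in\mathbb R$. Thus
$\hat\theta_1=S_{\hat k_0}/\hat k_0$ and
$\hat\theta_2=(S_n-S_{\hat k_0})/(n-\hat k_0)$. We set
$\hat\tau_0=\hat k_0/n$.

Let $\mu_i=\theta_1$ for $i\le k_0$ and $\mu_i=\theta_2$ for $i>k_0$. The
variables $\eta_i=(W_{t_i}-W_{t_{i-1}})/\sqrt{\Delta_n}$ are independent
and standard normal. We define the Euler errors $\rho_i$ by
$$
Z_i^2=\mu_i\eta_i^2+\rho_i .
$$
De Gregorio and Iacus (2008) treat the Euler scheme as exact, that is, they
take $\rho_i=0$. We call this the {\it Euler setting}. The results of
Section \ref{sec:asy} are proved both in that setting, where $T$ plays no
role and may grow with $n$, and for the diffusion \eqref{sde} itself.

\section{Asymptotic properties of the estimator}\label{sec:asy}
The theorems of this section are numbered as in the arXiv version of De
Gregorio and Iacus (2008). The first needs no condition on the size of the
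jump.

\begin{theorem}\label{th:cons}
We have $\hat\tau_0-\tau_0=O_p\bigl(\log n/(n\vartheta_n^2)\bigr)$.
\end{theorem}

Since $|\hat\tau_0-\tau_0|\le|\hat\tau_0-\tau_0|^{1/2}$, this implies the
original bound $n^{-1/2}|\vartheta_n|^{-1}O_p(\sqrt{\log n})$. Whenever
these bounds give consistency, which the original proof also requires, the
logarithm can be removed.

\begin{theorem}\label{th:rate}
If $n\vartheta_n^2/\log n\to\infty$, and in particular if the jump is
fixed, then $\hat\tau_0-\tau_0=O_p\bigl(1/(n\vartheta_n^2)\bigr)$.
\end{theorem}

The limit law concerns small jumps:
\begin{itemize}
\item[A2.] $\vartheta_n\to0$ and $n\vartheta_n^2/\log n\to\infty$.
\end{itemize}
Let $\mathcal W$ be a two-sided Brownian motion, so that
$(\mathcal W(v))_{v\ge0}$ and $(\mathcal W(-v))_{v\ge0}$ are independent
standard Brownian motions. The process $\mathcal W(v)-|v|/2$ has almost
surely exactly one maximizer. Indeed, it tends to $-\infty$ as
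$|v|\to\infty$, and a continuous Gaussian process on $\mathbb R$ whose
increments have positive variance almost surely does not attain its
supremum twice (Kim and Pollard, 1990, Lemma 2.6). The main result is the
following.

\begin{theorem}\label{th:law}
Assume A2, and let $\tilde\theta$ be a consistent estimator of $\theta_1$
or of $\theta_2$. Then
\begin{equation}\label{law}
\frac{n\vartheta_n^2(\hat\tau_0-\tau_0)}{2\tilde\theta^2}
\stackrel{d}{\to}\arg\max_v\left\{\mathcal W(v)-\frac{|v|}{2}\right\}.
\end{equation}
\end{theorem}

The estimated levels have the same limit law as if $k_0$ were known.

\begin{theorem}\label{th:levels}
Assume A2, and let $\theta_1,\theta_2\to\theta_0$. Then
$$
\sqrt n\begin{pmatrix}\hat\theta_1-\theta_1\\ \hat\theta_2-\theta_2\end{pmatrix}
\stackrel{d}{\to}N(0,\Sigma),\qquad
\Sigma=2\theta_0^2\begin{pmatrix}\tau_0^{-1}&0\\0&(1-\tau_0)^{-1}\end{pmatrix}.
$$
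\end{theorem}

\begin{remark}\label{rem:cusum}
Formula (2.3) of De Gregorio and Iacus (2008) identifies $\hat k_0$ with
the maximizer $\check k$ of $|D_k|$, where $D_k=k/n-S_k/S_n$ is, up to
sign, the statistic of Incl\'an and Tiao (1994). The two estimators differ.
Their formulas (2.2) and (3.3), and their proofs, concern the minimizer of
\eqref{ls}, and Theorem \ref{th:law} must be read in this way. For
$\check k$ the limit in \eqref{law} is the maximizer of
$\mathcal W(v)-|v|/2+(1/2-\tau_0)v$, which has a different law unless
$\tau_0=1/2$. For independent data this asymmetry is known; see Antoch
{\it et al.} (1995).
\end{remark}

\section{Estimation when the drift is unknown}\label{sec:drift}
On a fixed horizon an unknown drift can be left out of the residuals, as in
Iacus and Yoshida (2012). Put
$$
\tilde Z_i=\frac{X_i-X_{i-1}}{\sqrt{\Delta_n}\,\sigma(X_{i-1})}.
$$

\begin{theorem}\label{th:drift}
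For the diffusion \eqref{sde}, Theorems \ref{th:cons}--\ref{th:levels}
remain true when $\tilde Z_i$ replaces $Z_i$ in \eqref{ls}.
\end{theorem}

For constant $\sigma$, De Gregorio and Iacus (2008, Section 4) subtract a
kernel estimate of the drift instead. We make no claim about that variant.

\section{Appendix}
Below, $n$ is large, $C$ is a constant which does not depend on $n$ and may
change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm. By Slutsky's
lemma we may replace $\tilde\theta$ by $\theta_1$ in \eqref{law}. For
$0\le k\le n$ put
$$
N_k=\sum_{i=1}^k\mu_i(\eta_i^2-1),\qquad
M_k=\sum_{i=1}^k(Z_i^2-\mu_i)=N_k+\sum_{i=1}^k\rho_i .
$$
The first lemma is not needed in the Euler setting, so we prove it after
the four theorems.

\begin{lemma}\label{lem:euler}
For the diffusion, it suffices to prove the results when $I=\mathbb R$ and
$b',\sigma'$ have compact support. In that case, for every
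$J\subset\{1,\dots,n\}$,
\begin{equation}\label{rho1}
\Bigl\|\sum_{i\in J}|\rho_i|\Bigr\|_2\le C\Bigl(1+\frac{|J|}{\sqrt n}\Bigr),
\end{equation}
and moreover
\begin{equation}\label{rho2}
\max_kE|M_k-N_k|=o(\sqrt n).
\end{equation}
\end{lemma}

We may therefore assume \eqref{rho1} and \eqref{rho2}; the latter is used
only for Theorem \ref{th:levels}. The second lemma is the usual dyadic form
of the inequality of H\'ajek and R\'enyi (1955). Empty maxima in it are
zero.

\begin{lemma}\label{lem:max}
For every integer $0\le a\le n$ and every real $m>0$,
\begin{align}
E\max_{|k-a|\le m}(M_k-M_a)^2&\le Cm,\label{max0}\\
E\max_{k\ne a}\frac{(M_k-M_a)^2}{|k-a|}&\le C\log n,\label{max1}\\
E\max_{|k-a|\ge m}\frac{(M_k-M_a)^2}{(k-a)^2}&\le\frac Cm.\label{max2}
\end{align}
\end{lemma}

\begin{proof}
In \eqref{max0} we may take $1\le m\le n$. The steps of $N$ are independent
and centered, with bounded variances, so Doob's inequality on each side of
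$a$ gives the bound for $N$. By \eqref{rho1}, the $\rho_i$ contribute at
most $C(1+m/\sqrt n)^2\le 4Cm$. This proves \eqref{max0}. Consequently the
maximum of $(M_k-M_a)^2/|k-a|^p$ over $u\le|k-a|<2u$ has mean at most
$Cu^{1-p}$. For \eqref{max1}, take $p=1$ and sum over $u=1,2,4,\dots$ up to
$n$. For \eqref{max2}, take $p=2$ and sum over $u=m,2m,4m,\dots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Let $\hat\mu_i=\hat\theta_1$ for $i\le\hat k_0$ and
$\hat\mu_i=\hat\theta_2$ for $i>\hat k_0$, and put
$$
Q=\sum_{i=1}^n(\hat\mu_i-\mu_i)^2,\qquad
R=\max_{a\in\{0,k_0,n\}}\ \max_{k\ne a}\frac{|M_k-M_a|}{\sqrt{|k-a|}} .
$$
The points $k_0$ and $\hat k_0$ cut $(0,n]$ into at most three intervals,
each with an endpoint in $\{0,k_0,n\}$. On the $j$th of them, of length
$n_j$, the difference $\hat\mu_i-\mu_i$ is a constant $d_j$. Hence
$L(\hat k_0,\hat\theta_1,\hat\theta_2)\le L(k_0,\theta_1,\theta_2)$ gives
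$$
Q\le2\sum_{i=1}^n(\hat\mu_i-\mu_i)(Z_i^2-\mu_i)
\le2R\sum_j|d_j|\sqrt{n_j}\le2R\sqrt{3Q}.
$$
By \eqref{max1}, $Q\le12R^2=O_p(\log n)$. If $\hat k_0\le k_0$, then
$$
Q=\hat k_0(\hat\theta_1-\theta_1)^2+(k_0-\hat k_0)(\hat\theta_2-\theta_1)^2
+(n-k_0)(\hat\theta_2-\theta_2)^2 .
$$
Since
$\vartheta_n^2\le2(\hat\theta_2-\theta_1)^2+2(\hat\theta_2-\theta_2)^2$ and
$k_0-\hat k_0\le C(n-k_0)$, we get $\vartheta_n^2|\hat k_0-k_0|\le CQ$. If
$\hat k_0>k_0$, the same bound follows by exchanging the two regimes.
Finally, $|k_0-n\tau_0|<1$ and $\vartheta_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By Theorem \ref{th:cons}, $\hat\tau_0\stackrel{p}{\to}\tau_0$. So the first
and the last of the intervals above have lengths of order $n$, and
$Q=O_p(\log n)$ yields
\begin{equation}\label{levels}
\hat\theta_j-\theta_j=O_p\bigl(\sqrt{\log n/n}\bigr)=o_p(|\vartheta_n|),
\qquad j=1,2.
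\end{equation}
Put
$$
c=\frac{\hat\theta_1+\hat\theta_2}{2},\qquad
\varepsilon_n=\frac1{\vartheta_n}\Bigl(c-\frac{\theta_1+\theta_2}{2}\Bigr),
$$
and let $\Omega_n$ be the event that $|\varepsilon_n|\le1/4$ and
$(\hat\theta_2-\hat\theta_1)/\vartheta_n>0$. By \eqref{levels},
$\varepsilon_n\stackrel{p}{\to}0$ and $P(\Omega_n)\to1$.

Now hold the levels fixed at their fitted values. The estimator $\hat k_0$
minimizes
$$
L(k,\hat\theta_1,\hat\theta_2)=\sum_{i=1}^n(Z_i^2-\hat\theta_2)^2
-2(\hat\theta_2-\hat\theta_1)(kc-S_k),
$$
so on $\Omega_n$ it maximizes $(kc-S_k)/\vartheta_n$. We subtract the value
at $k_0$ and use $\mu_i=(\theta_1+\theta_2)/2\pm\vartheta_n/2$, with the
plus sign for $i>k_0$. Thus, on $\Omega_n$, $\hat k_0$ maximizes
\begin{equation}\label{key}
\frac{(k-k_0)c-(S_k-S_{k_0})}{\vartheta_n}
=\frac{M_{k_0}-M_k}{\vartheta_n}-\frac{|k-k_0|}{2}+\varepsilon_n(k-k_0)
\end{equation}
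over $1\le k\le n-1$. This function vanishes at $k_0$, so it is nonnegative
at $\hat k_0$. Therefore
$|M_{\hat k_0}-M_{k_0}|\ge|\vartheta_n|\,|\hat k_0-k_0|/4$ on $\Omega_n$.
Markov's inequality and \eqref{max2}, with $m=x/\vartheta_n^2$, give
$$
P\bigl(\vartheta_n^2|\hat k_0-k_0|\ge x\bigr)\le P(\Omega_n^c)+\frac Cx,
\qquad x>0,
$$
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Let $h=2\theta_1^2/\vartheta_n^2$. By A2, $h\to\infty$ and $h/n\to0$.
Divide \eqref{key} by $h$, write $k=k_0+hv$, and interpolate linearly
between the grid points. Since $v=0$ is a grid point, the result is
$$
G_n(v)=B_n(v)-\frac{|v|}{2}+\varepsilon_nv,\qquad
B_n(v)={\rm sign}(\vartheta_n)\,\frac{M_{k_0}-M_{k_0+hv}}{\theta_1\sqrt{2h}},
$$
with $M$ interpolated linearly. On $\Omega_n$ the point
$\hat v=(\hat k_0-k_0)/h$ maximizes $G_n$, and $\hat v=O_p(1)$ by Theorem
\ref{th:rate}.

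Fix $x>0$. The domain of $G_n$ contains $[-x,x]$ for large $n$. By
\eqref{rho1}, replacing $M$ by $N$ changes $B_n$ by
$O_p(h^{-1/2}+\sqrt{h/n})=o_p(1)$, uniformly on $[-x,x]$. The variables
$(\eta_i^2-1)/\sqrt2$ are i.i.d.\ with mean $0$ and variance $1$, the two
sides of $k_0$ use disjoint sets of them, and $\theta_2/\theta_1\to1$.
Donsker's theorem and the symmetry of $\mathcal W$ thus give
$B_n\stackrel{d}{\to}\mathcal W$ in $C[-x,x]$. As
$\varepsilon_n\stackrel{p}{\to}0$, also $G_n\stackrel{d}{\to}G$ in
$C[-x,x]$, where $G(v)=\mathcal W(v)-|v|/2$.

Let $v^*$ be the maximizer of $G$ on $\mathbb R$, and let
$F\subset\mathbb R$ be closed. The functions in $C[-x,x]$ which attain
their maximum at some point of $F$ form a closed set. If $G$ belongs to it,
then $v^*\in F$ or $|v^*|>x$. By the portmanteau theorem,
$$
\limsup_nP(\hat v\in F)\le P(v^*\in F)+P(|v^*|>x)+\limsup_nP(|\hat v|>x).
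$$
Letting $x\to\infty$ shows that $\hat v\stackrel{d}{\to}v^*$. This is
\eqref{law}, because
$n\vartheta_n^2(\hat\tau_0-\tau_0)/(2\theta_1^2)=\hat v+O(1/h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:levels}]
By the formulas for $\hat\theta_1$ and $\hat\theta_2$,
\begin{align*}
\hat k_0(\hat\theta_1-\theta_1)&=M_{\hat k_0}+\vartheta_n(\hat k_0-k_0)^+,\\
(n-\hat k_0)(\hat\theta_2-\theta_2)&=M_n-M_{\hat k_0}-\vartheta_n(k_0-\hat k_0)^+.
\end{align*}
By Theorem \ref{th:rate} and \eqref{max0}, both
$\vartheta_n(\hat k_0-k_0)$ and $M_{\hat k_0}-M_{k_0}$ are
$O_p(1/|\vartheta_n|)=o_p(\sqrt n)$. In view of \eqref{rho2}, the
right-hand sides equal $N_{k_0}$ and $N_n-N_{k_0}$ up to $o_p(\sqrt n)$.
These two sums are independent. Divided by $\sqrt n$, they converge to
centered normal laws with variances $2\theta_0^2\tau_0$ and
$2\theta_0^2(1-\tau_0)$. It remains to use
$\hat k_0/n\stackrel{p}{\to}\tau_0$.
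\end{proof}

This completes the proofs of the four theorems in the Euler setting. For
the diffusion we still have to bound the Euler errors.

\begin{proof}[Proof of Lemma \ref{lem:euler}]
{\it Reduction.} Tightness and convergence in law can be checked along
subsequences, so we may assume that $\theta_1$ and $\theta_2$ converge in
$\Theta$. Let $\theta^\infty(t)$ be the step function with the limiting
levels and change time $\tau_0T$, and let $X^\infty$ be the corresponding
solution of \eqref{sde}. Given $\delta>0$, by A1 there is a compact
interval $K\subset I$ which contains the path of $X^\infty$ with
probability at least $1-\delta$. Choose $C^1$ coefficients $\bar b$ and
$\bar\sigma>0$ on $\mathbb R$, with compactly supported derivatives, which
agree with $b$ and $\sigma$ on an open neighborhood $U$ of $K$. Let
$\bar X$ and $\bar X^\infty$ be the solutions with these coefficients. The
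inequalities of Doob and Gronwall give
$$
E\sup_{t\le T}|\bar X_t-\bar X_t^\infty|^2
\le C\int_0^T\bigl(\sqrt{\theta(t)}-\sqrt{\theta^\infty(t)}\bigr)^2\de t\to0 .
$$
By pathwise uniqueness, $\bar X^\infty=X^\infty$ if $X^\infty$ stays in
$K$, and $X=\bar X$ if $\bar X$ stays in $U$. Hence
$P(X=\bar X)\ge1-2\delta$ for large $n$. The asserted rates and limit laws
do not depend on the coefficients, and $\delta$ is arbitrary, so it
suffices to treat $\bar X$.

{\it Proof of \eqref{rho1}.} Now $b$ and $\sigma$ are bounded and
Lipschitz, and $1/\sigma$ is bounded. Put $r_i=Z_i-\sqrt{\mu_i}\eta_i$, so
that $\rho_i=r_i^2+2\sqrt{\mu_i}\eta_ir_i$. For $i\ne k_0+1$,
\begin{align*}
\sqrt{\Delta_n}\,\sigma(X_{i-1})\,r_i
&=\int_{t_{i-1}}^{t_i}\bigl(b(X_s)-b(X_{i-1})\bigr)\de s\\
&\quad+\sqrt{\mu_i}\int_{t_{i-1}}^{t_i}
\bigl(\sigma(X_s)-\sigma(X_{i-1})\bigr)\de W_s .
\end{align*}
The Burkholder--Davis--Gundy inequality gives
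$\|X_s-X_{i-1}\|_4\le C\sqrt{\Delta_n}$ on $[t_{i-1},t_i]$, and then shows
that the two integrals have $L^4$ norms $O(\Delta_n^{3/2})$ and
$O(\Delta_n)$. Thus $\|r_i\|_4\le C/\sqrt n$ and
$\|\rho_i\|_2\le C/\sqrt n$. For $i=k_0+1$ we have $\|Z_i\|_4\le C$, so
$\|\rho_i\|_2\le C$. The triangle inequality gives \eqref{rho1}.

{\it Proof of \eqref{rho2}.} Let $E_{i-1}$ denote conditional expectation
given the past at time $t_{i-1}$. For $i\ne k_0+1$, the It\^o isometry
gives
$$
E_{i-1}(\eta_ir_i)=\frac{\sqrt{\mu_i}}{\Delta_n\sigma(X_{i-1})}
\int_{t_{i-1}}^{t_i}E_{i-1}\bigl(\sigma(X_s)-\sigma(X_{i-1})\bigr)\de s
+O(\Delta_n)
$$
in $L^1$. Since $\sigma'$ is bounded and uniformly continuous, for each
$\delta>0$ there is $C_\delta$ such that
$$
|\sigma(y)-\sigma(x)-\sigma'(x)(y-x)|\le\delta|y-x|+C_\delta(y-x)^2 .
$$
Also $|E_{i-1}(X_s-X_{i-1})|\le C\Delta_n$. So the integrand is
$o(\sqrt{\Delta_n})$ in $L^1$, uniformly in $i$ and $s$, and
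$\sum_iE|E_{i-1}\rho_i|=o(\sqrt n)$. The martingale
$\sum_{i\le k}(\rho_i-E_{i-1}\rho_i)$ has variance at most
$\sum_iE\rho_i^2\le C$. This proves \eqref{rho2}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:cusum}]
By \eqref{max0}, uniformly in $k$,
$$
\frac{S_nD_k}{\vartheta_n}=\frac{kS_n/n-S_k}{\vartheta_n}
=\frac{\min(k,k_0)\,(n-\max(k,k_0))}{n}
+O_p\Bigl(\frac{\sqrt n}{|\vartheta_n|}\Bigr).
$$
The main term is nonnegative, with maximum of order $n$, and the error is
$o_p(n)$ under A2. So with probability tending to one $\check k$ maximizes
\eqref{key} with $c=S_n/n$, for which
$\varepsilon_n\stackrel{p}{\to}1/2-\tau_0$. This limit has modulus less
than $1/2$. The arguments after \eqref{key} therefore apply with
$|\varepsilon_n|\le1/2-\delta$, for a small $\delta>0$, in place of
$|\varepsilon_n|\le1/4$, and they give the stated limit. The suprema of the
limit process over $v\ge0$ and $v\le0$ are independent exponential
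variables with rates $2\tau_0$ and $2(1-\tau_0)$. Its maximizer is thus
positive with probability $1-\tau_0$, whereas the limit in \eqref{law} is
positive with probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:drift}]
The reduction in Lemma \ref{lem:euler} is unchanged. Replacing $Z_i$ by
$\tilde Z_i$ adds $\sqrt{\Delta_n}\,b(X_{i-1})/\sigma(X_{i-1})$ to $r_i$.
This term is bounded by $C/\sqrt n$ and is known at time $t_{i-1}$, so it
affects neither the bounds on $\|r_i\|_4$ nor the value of
$E_{i-1}(\eta_ir_i)$. Hence \eqref{rho1} and \eqref{rho2} still hold, and
the proofs of Theorems \ref{th:cons}--\ref{th:levels} use nothing else
about the $\rho_i$.
\end{proof}

\end{document}
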